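# Sharp Capacity-Independent Rates for Conditional Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The structured prediction analysis of conditional meta-learning by Wang, Demiris and Ciliberto gives excess risk $O(N^{-1/4})$ from $N$ tasks. We determine how far this bound can be improved when each task has $m$ training and $n$ validation points. As in that analysis, the loss has a bounded Hilbert embedding whose conditional mean lies in a ball of a reproducing kernel space. Taking the worst case over such losses and over bounded kernels, we find the minimax excess risk up to universal constants, for all $N,m,n$ and every radius at least 2.

For a fixed radius, the best rate for learners that use validation data only through its average loss is $\min\{m^{-1/2},(N\min\{m,n\})^{-1/4}\}$. Unrestricted learners can do polynomially better: $n$ is replaced by $n^2$, up to logarithmic factors that we identify. The lower bounds use secret sharing, and they hold for one-step MAML with a least-squares loss.

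## 1 Introduction

A conditional meta-learner inspects the training set of a new task before choosing the parameters of its inner algorithm. Wang, Demiris and Ciliberto [22] treat this choice as a structured prediction problem [3, 4], with the training set as input and the validation set as label. They obtain the TASML estimator and an excess risk bound of order $N^{-1/4}$. The bound is *capacity-independent*: it assumes nothing about the spectrum of the kernel.

For unrelated inputs and labels, the exponent $1/4$ is what the usual hypercube constructions [21] suggest. Here, however, the input and the label are samples from the same distribution. The input already says much about the label, and a learner may move points from one to the other. The analysis of [22] uses neither fact, and a lower bound must withstand both.

Earlier work covers neighbouring questions. Denevi et al. [6] bound the risk of conditional meta-learning for convex inner problems, and Lucas et al. [12] give minimax bounds for estimation on a novel task. Bai et al. [1] and Saunshi et al. [16] compare objectives with and without a train-validation split in linear models. Closest to our setting, Shang et al. [18] regress validation labels on training sets by kernel ridge regression. Under polynomial eigenvalue decay and conditions on the sample sizes, their rate is governed by the total number of validation points, and it exploits the small posterior variance left by a large training set. Re-splitting by cross-validation does not obviously improve on this count, since for some algorithms it is no more accurate than a single hold-out set [13].

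We show that the number of validation points is the right count only for learners that keep the split. In general, $n$ validation points are worth about $\min\{m,n^2\}$, up to logarithms of $N$.

Under the two assumptions of Sec. 2, and in the worst case over losses and kernels, our contributions are: *i)* the minimax rate, up to constants, for a class of learners that contains TASML; *ii)* a lower bound for all learners, based on tasks that conceal their own structure; and *iii)* an algorithm that matches this lower bound up to a constant.

## 2 Background and Notation

**Conditional meta-learning.** A task is a distribution $\rho$ on $\mathcal Z=\mathcal X\times\mathcal Y$, drawn from a meta-distribution $\mu$. Given $\rho$, we sample $D^{tr}\sim\rho^m$ and $D^{val}\sim\rho^n$ independently. Let $\mathcal D=\mathcal Z^m$, and let $\mathcal L(f,D)$ be the average of $\ell(f(x),y)$ over $D$. For an inner algorithm $\mathrm{Alg}(\theta,\cdot)$, the risk of a map $\tau:\mathcal D\to\Theta$ is

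$$\mathcal E(\tau)=\mathbb E\,\mathcal L\big(\mathrm{Alg}(\tau(D^{tr}),D^{tr}),D^{val}\big).$$

A learner builds $\hat\tau$, possibly with randomization, from $N$ independent pairs $(D_i^{tr},D_i^{val})$.

**Structured prediction.** For a function $h$ on $\mathcal Z$, write $\rho h$ for its mean under $\rho$ and $\bar h(D)$ for its average over $D$.

**Assumption 1.** *$\Theta$ is a compact metric space. There are measurable maps $\psi,\varphi$ into the unit ball of a separable Hilbert space $\mathcal H$, with $\psi$ continuous in $\theta$, such that*

$$\ell([\mathrm{Alg}(\theta,D)](x),y)=\langle\psi(\theta,D),\varphi(x,y)\rangle.$$

**Assumption 2.** *$k$ is a measurable kernel on $\mathcal D$ with $k(D,D)\le1$, separable reproducing kernel space $\mathcal F$ and features $k_D=k(D,\cdot)$. The function $g^*(D)=\mathbb E[\rho\varphi\mid D^{tr}=D]$ equals $G^*k_D$ for an operator $G^*\in\mathcal H\otimes\mathcal F$ of Hilbert–Schmidt norm at most $B$.*

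These are the properties that the proof in [22] derives from its smoothness and Sobolev hypotheses. We have rescaled the loss and the kernel so that the bounds equal one. In an application, the scale factor and $B$ may depend on $m$.

Any $g:\mathcal D\to\mathcal H$ can be decoded as $\tau_g(D)\in\arg\min_\theta\langle\psi(\theta,D),g(D)\rangle$. This objective differs from the conditional risk by at most $\|g(D)-g^*(D)\|$ at every $\theta$. Hence we have the comparison inequality [3, 4]

$$\mathcal E(\tau_g)-\inf_\tau\mathcal E(\tau)\le2\,\mathbb E\|g(D^{tr})-g^*(D^{tr})\|.\tag{1}$$

**Minimax risk.** A *model* consists of the spaces, $\mathrm{Alg}$, $\ell$, $\psi$, $\varphi$ and $k$ as above. The learner knows the model and $B$. We study

$$\mathcal M=\sup_{\text{models}}\ \inf_{\hat\tau}\ \sup_\mu\ \mathbb E\Big[\mathcal E(\hat\tau)-\inf_\tau\mathcal E(\tau)\Big],$$

where $\mu$ ranges over the meta-distributions that satisfy Assumption 2. The symbol $\asymp$ denotes equality up to universal constant factors. Throughout, $B\ge2$ and

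$$T=\max\{m,N/B^2\},\qquad L=1+\log(T/m),\qquad R(x)=\min\{m^{-1/2},(Tx)^{-1/4}\}.$$

## 3 Limits of Conditional Meta-Learning

### 3.1 Learners That Keep the Split

For a target set $D$, TASML minimizes $\sum_i\alpha_i(D)\,\mathcal L(\mathrm{Alg}(\theta,D_i^{tr}),D_i^{val})$, with weights computed from training sets. It therefore sees the $i$-th task only through $(D_i^{tr},\bar\varphi(D_i^{val}))$. We call any such method a *scoring learner*. The class includes TASML with the initialization, top-$M$ filter and task adaptation term of [22]. Let $\mathcal M_{sc}$ be the minimax risk when the infimum is restricted to this class.

**Theorem 1 (Scoring learners).** *Under Assumptions 1 and 2, for all $N,m,n\ge1$ and $B\ge2$,*

$$\mathcal M_{sc}\asymp R(\nu_0),\qquad\text{where }\nu_0=\min\{m,n\}.$$

The proof in [22] uses the decoder $\tau_g$, which runs the inner algorithm on the target $D$, whereas the TASML objective runs it on $D_i^{tr}$. Our lower bound covers both versions. Our upper bounds use $\tau_g$, and we claim none for TASML itself.

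### 3.2 Arbitrary Learners

**Theorem 2 (All learners).** *Under Assumptions 1 and 2, for all $N,m,n\ge1$ and $B\ge2$,*

$$\mathcal M\asymp R(\nu),\qquad\text{where }\nu=\max\{\nu_0,\nu_1\},\quad\nu_1=\frac{n^2}{L^2}\log^2\Big(1+\frac{\sqrt{Lm}}{n}\Big).$$

*The lower bounds in both theorems hold for one fixed least-squares problem with $\Theta=[0,\pi]$ and one-step MAML [7] as inner algorithm. The kernel is smooth and depends on $N,m,n,B$.*

We read $\nu$ as the effective number of validation points per task. With $a=\sqrt{Lm}/n$, the inequalities $a/(1+a)\le\log(1+a)\le a/\sqrt{1+a}$ give

$$L(1+a)\le\frac m{\nu_1}=\frac{La^2}{\log^2(1+a)}\le L(1+a)^2.\tag{2}$$

In particular $\nu\le m$. The theorem has several consequences.

*The exponent $1/4$ is optimal.* If $m,n,B$ are fixed and $N\to\infty$, then eventually $\nu=\nu_0$. The rate is then $\sqrt B\,(N\min\{m,n\})^{-1/4}$.

*Validation points count quadratically.* We always have

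$$R(\min\{m,n^2\})\le R(\nu)\le C\sqrt L\;R(\min\{m,n^2\})$$

for a universal $C$. The right inequality follows from $\log(1+a)\ge\min\{1,a\}\log2$. For the left, either $R(\nu)=m^{-1/2}$, or $\nu=\nu_0$, or (12) below gives $\nu_1\le n^2$.

*Keeping the split can cost a power of $N$.* Take $B=2$, $m\asymp N^{1/2}$ and $n\asymp N^{1/5}$. Then the bound $N^{-1/4}$ improves to $\mathcal M_{sc}\asymp N^{-3/10}$ and to $\mathcal M\asymp N^{-7/20}$.

*There is a plateau.* For all $n$ between $\sqrt{Lm}$ and $m/L$ we have $\nu\asymp m/L$. Across this range, additional validation points gain only a constant factor.

*Few tasks do not help.* If $T\nu\le m^2$, an optimal rule ignores the meta-training set and minimizes $\mathcal L(\mathrm{Alg}(\theta,D),D)$. This is the task adaptation term of [22] on its own.

**The hard tasks.** A lower bound must make the $m$ training labels of a task nearly useless, although they are exchangeable with its validation labels. We give each task one secret for every possible sum of $m$ labels, and distribute the secrets over the inputs by Shamir's scheme [17]. A training set reveals only the secret indexed by its own label sum. The pooled $m+n$ points reveal only secrets whose index is within $n$ of their sum.

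The secrets are correlated with the label bias, so that a nonzero secret cancels the evidence in the labels and leaves only a weak signal. We then use a polynomial to make this signal as hard as possible to detect within the visible window. This last step is in the spirit of the polynomial and Hermite methods for constructing priors [2]. Encryption has also been used to restrict an estimator's view in adaptive data analysis [9]. Appendix A contains the proof.

## 4 An Optimal Algorithm

**Estimating the optimism.** The average $\bar\varphi(D)$ is already close to $g^*(D)$. By Jensen's inequality,

$$\mathbb E\|g^*(D^{tr})-\bar\varphi(D^{tr})\|^2\le\mathbb E\|\rho\varphi-\bar\varphi(D^{tr})\|^2\le1/m.\tag{3}$$

Only the difference remains to be learned. We call a statistic $V\in\mathcal H\otimes\mathcal F$ of one task a *correction with bias $b$* if

$$\mathbb EV=\mathbb E\big[(g^*-\bar\varphi+b)(D^{tr})\otimes k_{D^{tr}}\big].$$

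The hold-out correction $V=(\bar\varphi(D^{val})-\bar\varphi(D^{tr}))\otimes k_{D^{tr}}$ has $b=0$ and $\mathbb E\|V\|^2\le1/m+1/n$.

**Duels.** Suppose $n\le m$, and fix $h:\mathcal Z\to[-1,1]$ and $u\in[-1,1]$. Match the validation points to $n$ distinct, uniformly random positions of $D^{tr}$. Independently in each pair, the validation point $z'$ replaces the training point $z$ with probability

$$\tfrac12+\tfrac u4\big(h(z')-h(z)\big).$$

Call the resulting training set $D^{h,u}$. A random swap changes the sum of $h$ by order $\sqrt n$, while duels can change it by order $n$. This is the source of the quadratic gain. Differentiating the law of $D^{h,u}$ numerically at $u=0$ gives the correction of Lemma B.2.

Perturbation and finite differences are established ways to estimate optimism in approximately Gaussian mean models [8, 11, 14, 23]. Duels, a one-round form of tournament sampling [5], provide the perturbation without a noise model.

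> **Algorithm 1**
>
> **Input:** tasks $(D_i^{tr},D_i^{val})_{i=1}^N$, corrections $V_i$, step size $\eta$.
>
> **Meta-train:** set $G_0=0$. For $i=1,\dots,N$, with $D_i=D_i^{tr}$, set
> $$G_i=G_{i-1}-\eta\big[(G_{i-1}k_{D_i}-\bar\varphi(D_i))\otimes k_{D_i}-V_i\big].$$
>
> **Meta-test:** return $\tau_g(D)$, where $g(D)=\frac1N\sum_{i=0}^{N-1}G_ik_D$.

**Remark 1 (Particular kernels can be easier).** Suppose that Assumptions 1 and 2 hold with the Gaussian signature kernel of [22], with input features of norm at most one and bandwidth at least $m^{-1/2}$. Then a single validation point per task suffices for the rate $O(R(m))$; see Appendix B.3. When $n<m$, the lower bound of Theorem 2 therefore limits what the two assumptions guarantee, and need not hold for a given kernel.

## 5 Conclusion and Future Work

We determined, up to universal constants, the best capacity-independent guarantee for conditional meta-learning under the structured prediction assumptions. For fixed task sizes, the exponent in [22] cannot be improved. When task sizes grow with $N$, the optimal rate can require moving validation points into the training set. We have not addressed computational cost, or the minimax rate for a given kernel.

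# Supplementary Material

Appendix A proves the lower bounds in Theorems 1 and 2. Appendix B proves the upper bounds and Remark 1.

## A Lower Bounds

We write $H^2=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance. It is at most $\int(p-p')^2/(p+p')$, is subadditive over products, and does not increase under Markov kernels. Total variation is at most $H$ [21].

**Proposition A.1 (A hard pair).** *There are universal $c\in(0,1)$ and $C$ with the following property. For every $0<\epsilon\le cR(\nu)$, there are meta-distributions $\mu_\sigma$, $\sigma=\pm1$, with finitely many inputs and labels $\pm1$, and functions $s(D)\in\{-1,0,1\}$ and $\hat y_0(D)\in[-1,1]$ with $s\hat y_0=0$, such that:*

*(a) the law of $D^{tr}$ does not depend on $\sigma$, and $\mathbb P(s(D^{tr})\ne0)\ge c$;*

*(b) given $D^{tr}=D$, a validation label has mean $\hat y_0(D)+\sigma\epsilon s(D)$;*

*(c) the two laws of $(D^{tr},D^{val})$ satisfy $H^2\le C\nu\epsilon^2$.*

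*The same holds with $\nu_0$ in place of $\nu$ if, in (c), $D^{val}$ is replaced by the sum of its labels.*

We first deduce the lower bounds from the proposition, and then prove it in A.2–A.4.

### A.1 From a Hard Pair to the Theorems

**The inner problem.** Let $\mathcal X=[0,1]$, $\mathcal Y=[-1,1]$ and $\Theta=[0,\pi]$. The predictor $f_\theta$ is the constant vector $(\cos\theta,\sin\theta)$, and $\ell(f,y)=\frac14\|f-(y,0)\|^2$. One gradient step of any fixed size $\eta_0\ge0$ gives

$$\theta'=\theta-\tfrac12\eta_0\,\bar y(D)\sin\theta.$$

The resulting loss is $C^\infty$, and Assumption 1 holds with

$$\psi=\tfrac1{\sqrt2}(1,-\cos\theta'),\qquad\varphi=\tfrac1{\sqrt2}\Big(\tfrac{1+y^2}2,\ y\Big).$$

The step fixes $0$ and $\pi$, so $\cos\theta'$ attains both $1$ and $-1$. If the validation labels are $\pm1$ with conditional mean $\hat y(D)$, the excess risk is therefore

$$\tfrac12\,\mathbb E\big[|\hat y(D^{tr})|-\hat y(D^{tr})\cos\theta'\big].$$

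With such labels, $\bar\varphi(D^{val})$ is a function of the validation label sum.

**The family.** We treat Theorem 2. For Theorem 1, replace $\nu$ by $\nu_0$ and use the last sentence of the proposition.

Set $\epsilon=c'R(\nu)$, where $0<c'\le c$ and $4Cc'^4\le1/4$. Let $J=\lfloor B^2/(2\epsilon^2)\rfloor$, so that $J\ge B^2/(4\epsilon^2)$. For $\boldsymbol\sigma\in\{\pm1\}^J$, draw $j$ uniformly from $\{1,\dots,J\}$, draw a task from $\mu_{\sigma_j}$, and attach $j$ to all of its inputs. Identify the finitely many inputs with distinct points of $[0,1]$.

On the finitely many possible training sets, define

$$\Phi(D)=\tfrac1{\sqrt2}\big(1,\ \hat y_0(D),\ s(D)\mathbf e_{j(D)}\big)\in\mathbb R^{J+2}.$$

Since $s\hat y_0=0$, we have $\|\Phi\|\le1$. Extend $\Phi$ smoothly to $\mathcal D$, keeping its first coordinate constant and using $[0,1]$-valued bumps with disjoint supports for the rest. Let $k(D,D')=\langle\Phi(D),\Phi(D')\rangle$.

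The two coordinates of $g^*$ are the inner products of $\Phi$ with $(1,0,0)$ and $(0,1,\epsilon\boldsymbol\sigma)$. Hence $\|G^*\|^2\le2+J\epsilon^2\le B^2$, and Assumption 2 holds.

**Assouad's argument.** For a map $\tau$, let

$$A_j(\tau)=\mathbb E[s(D)\cos\theta'\mid j(D)=j,\ s(D)\ne0]\in[-1,1],$$

where $\theta'$ is computed from $\tau(D)$ and $D$. By (a), this functional does not depend on $\boldsymbol\sigma$. By (a) and (b), the excess risk of $\tau$ is at least

$$\frac{c\epsilon}2\cdot\frac1J\sum_j\big(1-\sigma_jA_j(\tau)\big).$$

If two sign vectors differ only at $j$, the laws of the learner's $N$ observations satisfy

$$H^2\le NC\nu\epsilon^2/J\le4CT\nu\epsilon^4\le1/4.$$

Their total variation is at most $1/2$, so the two expectations of $1-\sigma_jA_j(\hat\tau)$ sum to at least one. Averaging over $\boldsymbol\sigma$ gives expected excess risk at least $c\epsilon/4$. ∎

### A.2 Tasks Built from Secret Sharing

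Let $Q$ be an even measure on $\mathbb R$ of total mass at least one, with

$$C_Q=\int e^{3\sqrt m|\beta|}\cosh^m\!\beta\;dQ(\beta)<\infty.$$

Let $f:\mathbb R\to[-1,1]$ be odd and measurable. Put $\Lambda=fQ$ and $w=\min\{n,\sqrt m\}$, and define

$$\Gamma(u)=\int e^{\beta u}\tanh\beta\,d\Lambda,\qquad F(u)=\int\frac{e^{\beta u}}{\cosh^n\beta}\,d\Lambda,\qquad A(u)=\int\frac{e^{\beta u}}{\cosh^n\beta}\,dQ.$$

The function $\Gamma$ is even. Let $\chi(u)\in\{\pm1\}$ be its sign, with $\chi=1$ at its zeros. A task from $\mu_\sigma$ is drawn in four steps.

1. *Bias.* Draw $\beta$ from $C_Q^{-1}e^{3\sqrt m|\beta|}\cosh^m\!\beta\;Q(d\beta)$.

2. *Marks.* Draw $U$ independently and uniformly from $[0,7w)$. The *centres* are the points of $(U+7w\mathbb Z)\cap[-3\sqrt m,3\sqrt m]$. Each centre $t$ independently receives a mark $\xi_t\in\{-1,0,1\}$, with
$$\mathbb P(\xi_t=\xi\mid\beta,U)=\tfrac12e^{-\beta t-3\sqrt m|\beta|}\big(1+\sigma\xi f(\beta)\big)\quad\text{for }\xi=\pm1.$$

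3. *Secrets.* Let $l\in\{-m,-m+2,\dots,m\}$. Set $s_l=\xi_t\chi(l-t)$ if $|l|\le2\sqrt m$ and some centre $t$ satisfies $|l-t|\le w$. There is at most one such centre. Otherwise set $s_l=0$.

4. *Shares.* Fix a prime $q>m^2+1$. Independently for each $l$, draw polynomials $P_{l,1},P_{l,-1}$ over $\mathbb F_q$ uniformly subject to
$$\deg P_{l,y}<(m+yl)/2,\qquad P_{l,1}(0)+P_{l,-1}(0)=s_l.$$
A polynomial of negative degree is zero.

A point of this task has label $y=\pm1$ with probability $e^{\beta y}/(2\cosh\beta)$. Its input is $(v,(P_{l,y}(v))_l)$, where the *location* $v$ is uniform on $\mathbb F_q\setminus\{0\}$ and independent of $y$. Given the task, points are i.i.d. and labels have mean $\tanh\beta$.

Every real number $z$ is within $2n$ of at most one centre. Indeed, either $w=n$ and centres are $7n$ apart, or $w=\sqrt m$ and there is at most one centre. We denote this centre by $t(z)$ when it exists. Let $p_{m'}$ be the law of a sum of $m'$ independent fair signs.

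**Lemma A.2.** *These meta-distributions satisfy (a) and (b), with $\mathbb P(s\ne0)\ge1/(10C_Q)$ and*

$$\epsilon=\frac{\int_{-w}^w|\Gamma(u)|\,du}{\int_{-w}^w\int e^{\beta u}\,dQ\,du}.\tag{4}$$

*Let $Z\sim p_{m+n}$ be independent of $U$. Then the two laws of $(D^{tr},D^{val})$ satisfy*

$$H^2\le\frac2{C_Q}\,\mathbb E\Big[\frac{F^2}{A}\big(Z-t(Z)\big);\ t(Z)\text{ exists}\Big].\tag{5}$$

*Proof.* **What a sample reveals.** Call $l$ *open* in a sample if, for each $y=\pm1$, the points with label $y$ have at least $(m+yl)/2$ distinct locations. If $l$ is open, interpolation recovers $s_l$.

If $l$ is not open, some label $y$ has too few locations. There is then a polynomial of degree less than $(m+yl)/2$ that vanishes at these locations and equals one at zero. Adding a multiple of it to $P_{l,y}$ is a bijection that changes $s_l$ and preserves the sample.

Consequently, given the labels, the locations and everything drawn in steps 1–3, the law of the inputs depends only on the labels, the locations and the open secrets. Moreover, given their sum, the labels are arranged uniformly at random, independently of steps 1–3.

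Let $Y_{m'}$ be the sum of the first $m'$ labels of $(D^{tr},D^{val})$. In $D^{tr}$, only $l=Y_m$ can be open. It is open whenever all locations are distinct, which has probability at least $1/2$. Define $s(D^{tr})=s_{Y_m}$ if $Y_m$ is open, and $s(D^{tr})=0$ otherwise. In the pooled sample, every open $l$ satisfies $|l-Y_{m+n}|\le n$.

**The training set.** We have $\mathbb P(Y_{m'}=l\mid\beta)=p_{m'}(l)e^{\beta l}/\cosh^{m'}\!\beta$. Thus, for a centre $t$ and $\xi=\pm1$,

$$\mathbb P(\beta\in d\beta,\,Y_{m'}=l,\,\xi_t=\xi\mid U)=\frac{p_{m'}(l)}{2C_Q}\,\frac{e^{\beta(l-t)}}{\cosh^{m'-m}\beta}\,(Q+\sigma\xi\Lambda)(d\beta).\tag{6}$$

Centres have intensity $1/(7w)$ on $[-3\sqrt m,3\sqrt m]$. For $|l|\le2\sqrt m$ and $s=\pm1$, averaging over $U$ gives

$$\mathbb P(\beta\in d\beta,\,Y_m=l,\,s_l=s)=\frac{p_m(l)}{14wC_Q}\int_{-w}^we^{\beta u}\big(Q+\sigma s\chi(u)\Lambda\big)(d\beta)\,du.\tag{7}$$

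The function $\chi(u)\int e^{\beta u}d\Lambda$ is odd, so the total mass of (7) does not depend on $\sigma$. Hence neither does the law of $(Y_m,s_{Y_m})$, nor that of $D^{tr}$.

Since $\int e^{\beta u}dQ=\int\cosh(\beta u)\,dQ\ge1$, this mass is at least $p_m(l)/(7C_Q)$. By Chebyshev's inequality, $p_m$ gives mass at least $3/4$ to $|l|\le2\sqrt m$. Therefore

$$\mathbb P(s(D^{tr})\ne0)\ge\frac12\cdot\frac34\cdot\frac2{7C_Q}\ge\frac1{10C_Q}.$$

Now integrate $\tanh\beta$ against (7). The $Q$ term vanishes because $\int e^{\beta u}\tanh\beta\,dQ$ is odd in $u$. Dividing the $\Lambda$ term by the total mass gives $\mathbb E[\tanh\beta\mid D^{tr}]=\sigma s\epsilon$ whenever $s(D^{tr})=s\ne0$.

The joint law of $\beta$, $Y_m$ and the event $\{s_{Y_m}=0\}$ does not depend on $\sigma$. So when $s(D^{tr})=0$, the posterior of $\beta$ does not depend on $\sigma$ either. Let $\hat y_0$ be the posterior mean of $\tanh\beta$ on this event, and zero elsewhere. This proves (a) and (b).

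**The pooled sample.** All open secrets are determined by $U$ and the mark at $t(Y_{m+n})$, which we take to be zero if that centre does not exist. The pooled sample can thus be generated from $U$, $Y_{m+n}$ and this mark by a Markov kernel that does not involve $\sigma$.

Outcomes with mark zero have the same probability for both values of $\sigma$. By (6), given $U$, the outcome $(l,\xi)$ with $\xi=\pm1$ has probability

$$\frac{p_{m+n}(l)}{2C_Q}\,(A+\sigma\xi F)\big(l-t(l)\big).$$

Summing $(p-p')^2/(p+p')$ over these outcomes and averaging over $U$ gives (5). ∎

### A.3 Proposition A.1 for Scoring Learners and for $n\ge m$

Let $\beta_0=m^{-1/2}$, let $Q$ be uniform on $\{\pm\beta_0\}$, and let $f=\zeta\,\mathrm{sign}$ with $0<\zeta\le1$. Then $C_Q\le e^{7/2}$ and $\Gamma(u)=\zeta\tanh\beta_0\cosh(\beta_0u)$. So $\chi=1$ and

$$\epsilon=\zeta\tanh\beta_0\ge\tfrac34\zeta m^{-1/2}.$$

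Varying $\zeta$ realizes every $\epsilon\le\frac34m^{-1/2}$.

Let $W$ be the validation label sum, which is independent of $D^{tr}$ given $\beta$. If $s(D^{tr})=0$, the conditional law of $W$ does not depend on $\sigma$. If $s(D^{tr})=s\ne0$, then (7) gives $\beta=\pm\beta_0$ with probabilities $(1\pm\sigma s\zeta)/2$. In that case $W$ has density $1+\sigma s\zeta\tanh(\beta_0W)$ with respect to the equal mixture of its laws at $\pm\beta_0$.

Under this mixture, $\mathbb EW^2\le n+n^2/m$. The laws of $(D^{tr},W)$ therefore satisfy

$$H^2\le2\zeta^2\,\mathbb E\tanh^2(\beta_0W)\le4\zeta^2\nu_0/m\le8\nu_0\epsilon^2.$$

This proves the last sentence of the proposition.

For the full sample, use $|F|\le\zeta A$ in (5). The quantity $C_Q^{-1}\mathbb E[A(Z-t(Z));\ t(Z)\text{ exists}]$ is the probability that the revealed mark is nonzero. Hence $H^2\le2\zeta^2\le4m\epsilon^2$. This proves the proposition for $n\ge m$, where $\nu=m$.

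### A.4 Proposition A.1 for $n<m$

We choose $\Lambda$ so that $F$ is small but oscillates quickly on $[-2n,2n]$. Write $R=R(\nu)$ and set

$$\lambda^2=\frac{10^{-3}}m,\qquad\omega=\frac{10^{-3}}{\sqrt\nu},\qquad\zeta=\frac{\lambda\sqrt m\,R}{\omega},\qquad r=1+\lfloor60n\omega\rfloor.$$

Let $\Pi(x)=\sum_{d\le r}c_dx^d$ be the Taylor polynomial of the sine of order $r$. For $|x|\le2n\omega\le r/30$, we have $|x|^r/r!\le(e/30)^r\le0.1$. On this range Taylor's theorem gives

$$|\Pi'(x)-\cos x|\le0.1,\qquad|\Pi(x)|\le1.1\min\{1,|x|\}.\tag{8}$$

Let $X$ be standard normal. The monic Hermite polynomials $\mathrm{He}_d$ are orthogonal, with $\mathbb E\,\mathrm{He}_d(X)^2=d!$ and $\mathbb E[\mathrm{He}_d(X)e^{xX}]=x^de^{x^2/2}$ [20]. Define

$$\Upsilon=\zeta\sum_{d\le r}c_d(\omega/\lambda)^d\,\mathrm{He}_d,\qquad\Lambda(d\beta)=\Upsilon(\beta/\lambda)\cosh^n\!\beta\;\mathcal N(0,\lambda^2)(d\beta).$$

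Let $Q$ be $|\Lambda|$ plus a unit mass at zero. Since $\Upsilon$ is odd, this pair is admissible, with $f(\beta)=\mathrm{sign}\,\Upsilon(\beta/\lambda)$. It satisfies

$$A\ge1,\qquad F(u)=\zeta e^{\lambda^2u^2/2}\,\Pi(\omega u).$$

**Step 1: $C_Q\le4$.** By orthogonality,

$$\mathbb E\Upsilon(X)^2\le mR^2\,\Sigma,\qquad\text{where }\Sigma=\sum_{d=0}^{r-1}\frac{(10^{-3}m/\nu)^d}{d!}.$$

If $r=1$, this is at most one. Suppose $r\ge2$. Since $\nu\ge\nu_1$,

$$\log(1+a)\le(r-1)\log(1+a)\le60n\omega\log(1+a)\le0.06L.$$

By (2), $m/\nu\le L(1+a)^2\le Le^{0.12L}$. It follows that

$$\Sigma\le(1+a)^{2(r-1)}e^{0.001L}\le e^{0.121L},\qquad(mR^2)^2\le\frac mT\cdot\frac m\nu\le Le^{1-0.88L}.$$

Thus $(mR^2\Sigma)^2\le Le^{1-L/2}\le2$. In both cases $\mathbb E\Upsilon(X)^2\le2$.

Using $\cosh^{m+n}\beta\le e^{m\beta^2}$ and Cauchy–Schwarz,

$$C_Q\le1+\sqrt2\,\big(\mathbb Ee^{0.2|X|+0.002X^2}\big)^{1/2}\le4.$$

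**Step 2: the two laws are close.** We use the standard fact that $\mathbb Ee^{xY^2}\le(1-2xv)^{-1/2}$ whenever $\mathbb Ee^{tY}\le e^{vt^2/2}$ for all $t$ and $0\le2xv<1$.

In (5), $|Z-t(Z)|\le2n$ and $(Z-t(Z))^2\le2Z^2+18m$. By (8) and $m+n\le2m$,

$$H^2\le2(1.1)^2\zeta^2e^{0.018}(1-0.008)^{-1/2}\le3\zeta^2.\tag{9}$$

**Step 3: the signal is large.** Let $W'$ be the sum of $n-1$ fair signs and a uniform variable on $[-1,1]$, all independent. Then $|W'|\le n$, $\mathbb EW'^2\le n$, and

$$\mathbb Ee^{\beta W'}=\cosh^{n-1}\!\beta\;\frac{\sinh\beta}\beta\le e^{n\beta^2/2}.$$

The equality shows that $\Gamma(u)=\mathbb EF'(u+W')$.

For $|u|\le2n$, differentiating $F$ and applying (8) gives

$$\Big|\frac{F'(u)}{\zeta\omega}-\cos\omega u\Big|\le0.1+1.1\big((1+\lambda^2u^2)e^{\lambda^2u^2/2}-1\big)\le0.1+1.1\big(e^{3\lambda^2u^2/2}-1\big).$$

Now let $|u|\le w$, so that $|u+W'|\le2n$ and $u^2\le m$. Since $n\le\nu\le m$,

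$$\mathbb Ee^{3\lambda^2(u+W')^2/2}\le e^{0.003}(1-0.006)^{-1/2}\le1.01,$$

$$\mathbb E|\cos\omega(u+W')-\cos\omega u|\le\omega\sqrt n\le10^{-3}.$$

Hence $|\Gamma(u)/(\zeta\omega)-\cos\omega u|\le1/6$ on $[-w,w]$.

The average of $|\cos\omega u|$ over this interval is at least that of $\cos^2\omega u$, which is at least $\frac12-\frac1{2\pi}>\frac13$. The denominator in (4) is at most $2wC_Q$. Therefore

$$\epsilon\ge\zeta\omega/24\ge R/800.\tag{10}$$

**Conclusion.** By (9) and (10), $H^2\le3\cdot24^2\cdot10^6\,\nu\epsilon^2$. Finally, multiply $f$ by any factor in $(0,1]$, keeping $Q$ fixed. This multiplies $\epsilon$ by that factor and the bound (5) by its square. Every $\epsilon\le R/800$ is thus realized with the same constant, which completes the proof of Proposition A.1. ∎

## B Upper Bounds

### B.1 From Corrections to Rates

The next lemma adapts the usual analysis of stochastic gradient descent for smooth losses (see e.g. [19]) to allow a bias.

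**Lemma B.1.** *Let $1\le x\le m$ and $Tx>m^2$. Suppose that a correction satisfies $\mathbb E\|V\|^2\le K/x$ and $\mathbb E\|b(D^{tr})\|^2\le K(Tx)^{-1/2}$. Then Algorithm 1 with $\eta=\frac14\sqrt{x/T}$ has expected excess risk at most $2\sqrt{10+4K}\,(Tx)^{-1/4}$.*

*Proof.* The hypotheses force $T>m$, so $T=N/B^2$ and $\eta\le1/4$. Put $\Delta_i=G_i-G^*$ and $\delta_i=\mathbb E\|\Delta_ik_D\|^2$, where $D$ is a fresh training set. The update direction at step $i$ is $(\Delta_{i-1}k_{D_i})\otimes k_{D_i}+\Xi_i$, where

$$\Xi_i=(g^*-\bar\varphi)(D_i)\otimes k_{D_i}-V_i.$$

We have $\mathbb E\Xi_i=-\mathbb E[b(D)\otimes k_D]$, and (3) gives $\mathbb E\|\Xi_i\|^2\le2(1+K)/x$. Write $\|b\|^2=\mathbb E\|b(D)\|^2$. Since task $i$ is independent of $\Delta_{i-1}$,

$$\begin{aligned}\mathbb E\|\Delta_i\|^2-\mathbb E\|\Delta_{i-1}\|^2&\le-2\eta\delta_{i-1}+2\eta\sqrt{\delta_{i-1}}\,\|b\|+2\eta^2\delta_{i-1}+4\eta^2(1+K)/x\\&\le-\tfrac\eta2\delta_{i-1}+\eta\|b\|^2+4\eta^2(1+K)/x.\end{aligned}$$

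Summing over $i$ and using $\|\Delta_0\|\le B$,

$$\frac1N\sum_{i<N}\delta_i\le\frac2{\eta T}+2\|b\|^2+\frac{8\eta(1+K)}x\le\frac{10+4K}{\sqrt{Tx}}.$$

Jensen's inequality and (1) finish the proof. ∎

### B.2 The Duel Correction

**Lemma B.2.** *Suppose $n\le m$ and $T\nu_1>m^2$. There is a correction, not depending on $\mu$, with*

$$\|V\|^2\le57/\nu_1,\qquad\mathbb E\|b(D^{tr})\|^2\le57\,(T\nu_1)^{-1/2}.$$

*Proof.* **The law after the duels.** Fix $\rho$ and $h:\mathcal Z\to[-1,1]$, and let $\tilde h=h-\rho h$. The winner of one duel has density $1+\frac u2\tilde h$ with respect to $\rho$.

Let $\mathrm e_d$ be the $d$-th elementary symmetric polynomial in $\tilde h(z_1),\dots,\tilde h(z_m)$. Averaging over the matched positions, the density of $D^{h,u}$ with respect to $\rho^m$ is

$$\binom mn^{-1}\sum_{|I|=n}\prod_{i\in I}\Big(1+\frac u2\tilde h(z_i)\Big)=\sum_{d=0}^nu^dE_d,\qquad E_d=2^{-d}\frac{\binom nd}{\binom md}\,\mathrm e_d.$$

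The $E_d$ are orthogonal in $L^2(\rho^m)$, and $\|\mathrm e_d\|^2\le\binom md$. Since $\binom nd/\binom md\le(n/m)^d$, we obtain

$$E_1(D)=\frac n2\big(\bar h(D)-\rho h\big),\qquad\|E_d\|^2\le\frac{(n^2/4m)^d}{d!}.\tag{11}$$

**Differentiation at zero.** By the hypothesis and (2), $e^{L-1}=T/m>m/\nu_1\ge1+a$. Thus

$$L\ge\log(2+2a).\tag{12}$$

Set $u_0=a/(1+a)$ and $r=\lceil L/\log(2+2a)\rceil$. By (12), $r\le2L/\log(2+2a)$.

Bernstein's inequality [10] states that $|P'(0)|\le r\max_{[-1,1]}|P|$ for polynomials of degree at most $r$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\kappa$ on $[-1,1]$, of total variation at most $r$, with $\int u^d\,d\kappa=\mathbf 1\{d=1\}$ for $0\le d\le r$. Define

$$V_h=-\frac2{nu_0}\int\mathbb E\big[k_{D^{h,u_0u}}\mid D^{tr},D^{val}\big]\,d\kappa(u)\in\mathcal F.$$

The expectation is over the duels only, so $V_h$ is a statistic of the task.

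Its norm is at most $\alpha=2r/(nu_0)$. We have

$$(1+a)\log(1+a)\le a\big(1+\log(1+a)\big)\le\tfrac32a\log(2+2a),$$

and therefore

$$\alpha\le\frac{4L(1+a)}{na\log(2+2a)}\le\frac{6L}{n\log(1+a)}=\frac6{\sqrt{\nu_1}}.$$

By (11) and the choice of $\kappa$,

$$\mathbb E[V_h\mid\rho]=\mathbb E_{D\sim\rho^m}\big[(\rho h-\bar h(D)+b_{\rho,h}(D))\,k_D\big],\tag{13}$$

where $b_{\rho,h}$ collects the terms with $d>r$. The moments of $\kappa$ are at most $r$ in absolute value, and $n^2u_0^2/(4m)=L/(2+2a)^2$. Orthogonality then gives

$$\|b_{\rho,h}\|^2_{L^2(\rho^m)}\le\alpha^2\sum_{d>r}\frac{L^d}{(2+2a)^{2d}\,d!}\le\alpha^2(2+2a)^{-2r}e^L\le\alpha^2e^{-L}.$$

**Passing to $\mathcal H$.** We use the Gaussian projection from Rietz's proof of Grothendieck's inequality [15]. Fix an orthonormal basis $(\mathbf e_j)$ of $\mathcal H$, and let $\gamma=(\gamma_j)$ be independent standard normals. Put

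$$h_\gamma(z)=\|\varphi(z)\|\;\mathrm{sign}\sum_j\gamma_j\langle\varphi(z),\mathbf e_j\rangle.$$

For each $z$ the series converges almost surely, and we set $h_\gamma(z)=0$ where it does not. For a square-integrable scalar or $\mathcal F$-valued function $Y(\gamma)$, define

$$\mathsf PY=\sqrt{\pi/2}\,\sum_j\mathbf e_j\otimes\mathbb E_\gamma[\gamma_jY(\gamma)].$$

Bessel's inequality gives $\|\mathsf PY\|^2\le\frac\pi2\mathbb E_\gamma\|Y\|^2$. Since $\mathbb E|\gamma_1|=\sqrt{2/\pi}$, we also have $\mathsf P(\gamma\mapsto h_\gamma(z))=\varphi(z)$.

Take $V=\mathsf P(\gamma\mapsto V_{h_\gamma})$, so that $\|V\|^2\le\frac\pi2\alpha^2\le57/\nu_1$. Apply $\mathsf P$ to (13) and average over $\rho$. This shows that $V$ is a correction with bias

$$b(D)=\mathbb E\big[\mathsf P(\gamma\mapsto b_{\rho,h_\gamma}(D))\mid D^{tr}=D\big].$$

By Jensen's inequality, Fubini's theorem and $m^2<T\nu_1$,

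$$\mathbb E\|b(D^{tr})\|^2\le\frac{57e^{-L}}{\nu_1}\le\frac{57m}{T\nu_1}\le\frac{57}{\sqrt{T\nu_1}}.\qquad∎$$

### B.3 Completing the Proofs

**Theorems 1 and 2.** By (1) and (3), the rule $\tau_{\bar\varphi}$ has excess risk at most $2m^{-1/2}$, and it uses no meta-training data. It achieves $2R(x)$ whenever $Tx\le m^2$.

If $T\nu_0>m^2$, apply Lemma B.1 to the hold-out correction with $x=\nu_0$ and $K=2$. Both rules are scoring learners. This proves the upper bound in Theorem 1, and that in Theorem 2 when $\nu=\nu_0$.

If $\nu=\nu_1>\nu_0$, then $n<m$ by (2). Either $T\nu_1\le m^2$ and we use $\tau_{\bar\varphi}$, or Lemmas B.1 and B.2 apply with $x=\nu_1$ and $K=57$. ∎

**Remark 1.** The signature kernel is $k(D,D')=\exp(-\|\bar\phi(D)-\bar\phi(D')\|^2/\sigma_0^2)$, where $\|\phi\|\le1$ and $\sigma_0\ge m^{-1/2}$. If $D$ and $D'$ differ in one point, up to order, then

$$\|k_D-k_{D'}\|^2\le8/(m\sigma_0)^2\le8/m.$$

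Add one validation point to $D^{tr}$ to obtain $z_1,\dots,z_{m+1}$, and let $D_{-j}$ omit $z_j$. The leave-one-out statistic

$$V=\frac1{m+1}\sum_j\big(\varphi(z_j)-\bar\varphi(D_{-j})\big)\otimes k_{D_{-j}}$$

is a correction with $b=0$. Its left factors have norm at most two and sum to zero. We may therefore replace each $k_{D_{-j}}$ by $k_{D_{-j}}-k_{D_{-1}}$, which gives $\|V\|^2\le32/m$. If $T>m$, Lemma B.1 with $x=m$ yields the rate $O(R(m))$. If $T=m$, the rule $\tau_{\bar\varphi}$ does. ∎
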